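# A Short Proof of the Liapunov Property of Two Learning Rules for Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Peng and Zhou on Hebbian learning in noisy-or networks, which states that the log-likelihood is nondecreasing after some time $t_0$. The setting is theirs: learning runs in continuous time on a fixed database of complete cases that has positive likelihood, and the initial probabilities lie strictly between 0 and 1. Two applications of the product rule show that the time derivative of the log-likelihood is a positively weighted sum of squares. The theorem therefore holds with $t_0=0$. The proof needs no comparison of convergence rates, no hidden variables and no theory of the EM algorithm. A separate elementary argument shows that, in the same setting, the learned network converges to a global maximizer of the likelihood.

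## 1 Introduction

Noisy-or networks describe a causal domain with one probability for each root and one causal strength for each link[8]. Since a strength of zero means that the link is absent, a method that estimates the strengths from case data also estimates the structure. Such methods include gradient ascent (e.g., the work of Neal[6]) and the EM algorithm[5] (e.g., the classifier of Vomlel[11]).

Peng and Zhou[9] proposed a method with two Hebbian rules. One trains a variable $x_i$ toward the probability that node $i$ is active. The other trains $w_{ij}$ toward the probability that node $i$ is active and causes node $j$. The learned causal strength is $y_{ij}=w_{ij}/x_i$. Their main result (Theorem 3 of ref. 9) concerns the differential equations that these rules define on a fixed database. It says that the log-likelihood $L$ satisfies $\dot L(t)\ge0$ for all $t$ beyond some $t_0$. Their argument compares the rates at which $w$ and $x$ settle, and it has a gap at this step.

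The shortest correct route that we know in the literature passes through online EM. Work of Delyon, Lavielle and Moulines[4], Sato[10], and Cappé and Moulines[3] shows that, for suitably regular exponential families with hidden variables, averaging the expected sufficient statistics moves the parameters along a rescaled gradient of the likelihood. To use this fact, one must first recast the network and the rules in that framework.

In this paper we prove the theorem directly. The idea is to follow $y_{ij}$ instead of $w_{ij}$. The decay terms of the two rules then cancel, and the quantity that remains is the one that appears in $\dot L$. Section 2 fixes the notation. Section 3 states the rules and the assumptions, proves the theorem, and then establishes convergence of the variables. Section 4 compares the proof with the earlier ones, and Section 5 lists what remains open.

## 2 Noisy-Or Belief Networks

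The network has binary nodes $v_1,\dots,v_n$, of which the first $m$ are roots. Each pair $(i,j)$ with $1\le i<j$ and $j>m$ is a *link*, with strength $y_{ij}$. Following Neal[6], we add a pseudo node $v_0$ that always equals 1. Each root $j$ gets the single link $(0,j)$, whose strength $y_{0j}$ is the prior probability of that root. Sums and products over $i$, or over $i,j$, range over links.

Let $\Gamma$ be a database of $N$ cases, each assigning values to all nodes, and let $\langle\cdot\rangle$ denote the average over $\Gamma$. Write $p_i=\langle v_i\rangle$. In a given case, the conditional probability $P_j$ of the observed value of $v_j$ is

$$
P_j=\begin{cases}1-Z_j&\text{if }v_j=1,\\ Z_j&\text{if }v_j=0,\end{cases}
\qquad\text{where}\quad Z_j=\prod_i(1-y_{ij}v_i). \tag{1}
$$

The log-likelihood is

$$
L=N\sum_{j=1}^n\langle\ln P_j\rangle\le0 . \tag{2}
$$

This is the function in Eqs. (16) and (17) of ref. 9, with the root terms included.

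## 3 The Two Learning Rules

Subsections 3.1 and 3.2 contain the whole proof of the main theorem. Subsection 3.3 gives an additional result.

### 3.1 Learning in Epoch Mode

The rules, in the form analyzed by Peng and Zhou (their Eqs. (13) and (14)), are

$$
\text{Rule 1:}\quad \dot x_i=\alpha\,(\langle v_i\rangle-x_i), \tag{3}
$$

$$
\text{Rule 2:}\quad \dot w_{ij}=\alpha\,(\langle v_iv_j\,y_{ij}/P_j\rangle-w_{ij}), \tag{4}
$$

where $\alpha>0$ and $y_{ij}=w_{ij}/x_i$. When $v_i=v_j=1$, the ratio $y_{ij}/P_j$ is the quantity they call $q_{ij}$. For the pseudo node we set $x_0=1$ and $w_{0j}=x_j$. Rule 2 for the link $(0,j)$ is then just Rule 1 for the root $j$, so Eqs. (3) and (4) apply to every link.

We make two assumptions throughout.

1) Initially $0<x_i<1$ for $i\ge1$, and $0<y_{ij}<1$ for every link.

2) In each case of $\Gamma$, every active non-root node has a link from some active node.

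The bounds in the first assumption are also used in ref. 9. The second holds whenever the cases come from a noisy-or network with the given node order, as they do there. If it fails, $L$ is identically $-\infty$.

The initial bounds persist. Rule 1 gives

$$
x_i(t)=p_i(1-e^{-\alpha t})+x_i(0)e^{-\alpha t}, \tag{5}
$$

which lies in $(0,1)$ for $i\ge1$. While all $y_{ij}$ are in $(0,1)$, every $P_j$ is positive, and $P_j\ge y_{ij}$ when $v_i=v_j=1$. The average in Eq. (4) thus lies between 0 and $\langle v_i\rangle$. Hence both $f=w_{ij}$ and $f=x_i-w_{ij}$ satisfy $\dot f\ge-\alpha f$, and so $f(t)\ge f(0)e^{-\alpha t}>0$. The solution therefore exists for all $t\ge0$, with $0<y_{ij}<1$.

### 3.2 Monotonicity of the Likelihood

The following statement contains Theorem 3 of ref. 9, and shows that any $t_0\ge0$ will do.

**Theorem 1:** Under assumptions 1) and 2), the solution of Eqs. (3) and (4) satisfies, for every $t\ge0$,

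$$
\dot L=\frac N\alpha\sum_{i,j}\frac{x_i\,\dot y_{ij}^{\,2}}{y_{ij}(1-y_{ij})}\ \ge\ 0 .
$$

Proof: Put $\varepsilon_j=(v_j-P_j)/P_j$. Differentiate the product $w_{ij}=x_iy_{ij}$ and insert the two rules. Their decay terms cancel, leaving

$$
x_i\dot y_{ij}=\dot w_{ij}-y_{ij}\dot x_i=\alpha\,y_{ij}\langle v_i\varepsilon_j\rangle. \tag{6}
$$

By Eq. (1), $v_j-P_j=\pm\prod_i(1-y_{ij}v_i)$. Differentiate this product and divide by $-P_j$ to get

$$
\frac{\dot P_j}{P_j}=\sum_i v_i\varepsilon_j\,\frac{\dot y_{ij}}{1-y_{ij}}. \tag{7}
$$

Now sum Eq. (7) over all nodes and cases, and substitute for $\langle v_i\varepsilon_j\rangle$ from Eq. (6). $\square$

### 3.3 Convergence Analysis of the Learning Variables

Since $L\le0$, Theorem 1 shows that $L(t)$ converges. Peng and Zhou go on to say that the system settles at a local maximum. Monotonicity alone does not imply this, so we supply a proof, which also shows that the maximum is global.

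The likelihood $e^L$ is a polynomial in $y=(y_{ij})$. Hence $L$ attains a finite maximum $L^*$ on the closed cube $0\le y_{ij}\le1$. Fix any maximizer $y^*$, and let $L_0$ be the value of $L$ at time 0.

Call a link $(i,j)$ *fallible* if some case has $v_i=1$ and $v_j=0$, and *infallible* otherwise. Such a case gives $1-y_{ij}\ge P_j\ge e^L$ at every point of the cube. Using Theorem 1, we find that a fallible link has

$$
p_i>0,\qquad y^*_{ij}<1,\qquad \ln(1-y_{ij}(t))\ge L_0\quad\text{for all }t\ge0. \tag{8}
$$

Let $K=1-nL_0$. For $0<u<1$ define

$$
\begin{aligned}
\phi_{ij}(u)&=\ln\frac{1-u}{1-y^*_{ij}}, & D_{ij}(u)&=\int_u^{y^*_{ij}}\frac{\phi_{ij}(s)}{s}\,ds &&\text{for fallible links;}\\
\phi_{ij}(u)&=K, & D_{ij}(u)&=-K\ln u &&\text{for infallible links.}
\end{aligned}
$$

The integral is finite even when $y^*_{ij}=0$, because $\ln(1-s)/s$ is bounded near 0. For every link, $D_{ij}\ge0$ and $uD'_{ij}(u)=-\phi_{ij}(u)$. For a fallible link, $D_{ij}(u)$ tends to zero as $u\to y^*_{ij}$, and increases strictly as $u$ moves away from $y^*_{ij}$ on either side. The next lemma, proved in the Appendix, bounds the remaining gain in likelihood by these functions.

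**Lemma:** Under assumptions 1) and 2), for every $t\ge0$,

$$
L^*-L(t)\le-\frac N\alpha\sum_{i,j}x_i\,\frac{d}{dt}D_{ij}(y_{ij}).
$$

**Theorem 2:** Under assumptions 1) and 2), all variables $x_i$, $w_{ij}$ and $y_{ij}$ of Eqs. (3) and (4) converge, and the limit of $y(t)$ maximizes $L$ over the closed cube. Moreover, $\dot L(t)\to0$ and $L^*-L(t)\le C/t$ for $t>0$, where $C$ depends on $\Gamma$, $\alpha$ and the initial state.

Proof: Let $\delta$ be the smallest $x_i(0)$, and let $\rho(t)=1-(1-\delta)e^{-\alpha t}\in(0,1)$. By Eq. (5), $x_i\ge p_i\rho$. Hence

$$
\frac d{dt}\,\frac{x_i}\rho=\frac{\alpha(p_i\rho-x_i)}{\rho^2}\le0 .
$$

By the Lemma, the nonnegative function $H=\sum_{i,j}(x_i/\rho)D_{ij}(y_{ij})$ then satisfies

$$
\dot H\le-\frac\alpha N(L^*-L)\le0 .
$$

Integrating and using Theorem 1 gives $t\,(L^*-L(t))\le NH(0)/\alpha$. This is the stated bound, and it shows that every limit point of $y(t)$ is a maximizer.

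We may therefore take $y^*$ to be the limit of $y(t_k)$ for some $t_k\to\infty$. The corresponding $H$ is nonincreasing, so it converges. For an infallible link, $v_i\varepsilon_j\ge0$ in every case. By Eq. (6), $y_{ij}$ is then nondecreasing, so it has a positive limit, and its term in $H$ converges. It follows that the sum of the fallible terms of $H$ converges as well. This sum tends to zero along $t_k$, so its limit is zero. Since $x_i/\rho\ge p_i>0$ for a fallible link, we obtain $D_{ij}(y_{ij})\to0$, and hence $y_{ij}\to y^*_{ij}$. Thus $y\to y^*$, $x_i\to p_i$ and $w_{ij}\to p_iy^*_{ij}$.

Finally, every $P_j$ is positive at $y^*$, so $L$ and each $\varepsilon_j$ are smooth near $y^*$. By Eq. (6), each $\dot y_{ij}$ has a limit (it is identically zero if $p_i=0$). This limit must be zero because $y_{ij}$ is bounded. Hence $\dot L\to0$. $\square$

The maximizer need not be unique, and it may lie on the boundary of the cube. It is a best fit to $\Gamma$, which for a finite sample need not be the network that generated the cases.

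## 4 Comparisons With Related Work

We first consider the argument of Peng and Zhou[9]. Their lemma computes $\dot w_{ij}$ and $\partial L/\partial w_{ij}$, and Eqs. (6) and (7) take the place of its two parts. In their coordinates, the factors that determine the two signs differ by a term proportional to $x_i-p_i$. They argue from convergence rates that this term eventually does not matter, and conclude that $\sum(\partial L/\partial w_{ij})\dot w_{ij}\ge0$ for large $t$. However, this sum is only part of $\dot L$, since $L$ also depends on $x$. It can remain negative forever.

For example, take $n=2$, $m=1$ and the four cases $(1,1),(1,0),(0,0),(0,0)$. Starting from $x_1=1/4$ and $w_{12}=1/5$, the rules give

$$
x_1=\tfrac12-\tfrac14e^{-\alpha t},\qquad w_{12}=\tfrac14-\tfrac1{20}e^{-\alpha t}.
$$

At all times $\dot w_{12}>0$ and $y_{12}>1/2$, so that

$$
\frac{\partial L}{\partial w_{12}}\,\dot w_{12}=\frac{1-2y_{12}}{x_1y_{12}(1-y_{12})}\,\dot w_{12}<0 .
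$$

The likelihood still rises in this example, because $y_{12}$ falls while $w_{12}$ grows. In Eq. (6) the term $x_i-p_i$ never appears, so there is nothing to estimate.

We next consider the route through online EM. Cappé and Moulines[3] (Proposition 4 in the arXiv version) give a Liapunov function for the mean dynamics of online EM, under exponential-family and smoothness assumptions; see also refs. 4 and 10. To apply it here, one introduces the causation events as hidden variables and writes the complete likelihood as an exponential family. One then shows that $v_iv_jy_{ij}/P_j$ is the posterior probability of a causation, and that $w_{ij}/x_i$ solves the maximization step. The general theorem in turn rests on Fisher's identity and on implicit differentiation of the maximization step. The proof of Theorem 1 uses none of these steps.

The underlying principle, that an EM-type update is a rescaled gradient, belongs to this earlier literature. Bauer, Koller and Singer[2] derive it for belief networks with probability tables. The formula of Theorem 1 is an instance of that principle, and our contribution is its direct derivation from the two rules.

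The proof of Theorem 2 adapts two known ideas. One is that the noisy-or log-likelihood is concave in Neal's variables $-\ln(1-y_{ij})$; see Netrapalli and Sanghavi[7] for the same form of likelihood in cascade models. The other is to use a Bregman distance as a Liapunov function and center it at a limit point, as in Alvarez, Bolte and Brahic[1]. For fallible links, $D_{ij}$ is such a distance. The constant $K$ deals with strengths that tend to 1, where Neal's variables become infinite, and the factor $\rho$ deals with the changing $x_i$.

## 5 Conclusions

In this paper we derive the Liapunov property of the Peng–Zhou rules from two applications of the product rule. For continuous-time learning on a fixed database, under assumptions 1) and 2), the likelihood is nondecreasing from the start. A second Liapunov function shows that the network converges to a global maximizer. Like the original theorem, these results concern the differential equations. We do not treat finite learning steps, the stochastic sequential mode, or cases with missing values. Whether the function $H$ can be adapted to the sequential mode with a decreasing learning rate is a natural question for further study.

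## Appendix

*Proof of Lemma.* Write $\phi_{ij}$ for $\phi_{ij}(y_{ij}(t))$, and mark values at $y^*$ with a star. Since $L^*$ is finite, every $P_j^*$ is positive. We claim that, for every case and every node $j$,

$$
\ln\frac{P^*_j}{P_j}\le\varepsilon_jS_j,\qquad\text{where}\quad S_j=\sum_iv_i\phi_{ij}. \tag{9}
$$

Suppose first that $v_i=1$ for some infallible link $(i,j)$. Then $v_j=1$ and $\varepsilon_j=1/P_j-1\ge0$. By Eq. (8), each fallible link contributes at least $L_0$ to $S_j$, so $S_j\ge K+nL_0=1$. Using $\ln u\le u-1$, we get

$$
\ln\frac{P^*_j}{P_j}\le\ln\frac1{P_j}\le\varepsilon_j\le\varepsilon_jS_j .
$$

Otherwise all links into $j$ from active nodes are fallible, so $Z_j^*>0$ and $S_j=\ln(Z_j/Z^*_j)$. If $v_j=0$, then $\varepsilon_j=-1$ and Eq. (9) is an equality. If $v_j=1$, then $\varepsilon_j=Z_j/P_j$, and two uses of $\ln u\le u-1$ give

$$
\ln\frac{P^*_j}{P_j}\le\frac{Z_j-Z^*_j}{P_j}=\varepsilon_j\Big(1-\frac{Z^*_j}{Z_j}\Big)\le\varepsilon_j\ln\frac{Z_j}{Z^*_j}.
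$$

This proves Eq. (9). Summing it over all cases and nodes, and then applying Eq. (6) and $uD'_{ij}(u)=-\phi_{ij}(u)$, we obtain

$$
L^*-L\le N\sum_{i,j}\langle v_i\varepsilon_j\rangle\phi_{ij}
=\frac N\alpha\sum_{i,j}x_i\,\frac{\phi_{ij}\,\dot y_{ij}}{y_{ij}}
=-\frac N\alpha\sum_{i,j}x_i\,\frac d{dt}D_{ij}(y_{ij}).\qquad\square
$$
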